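\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,tcolorbox}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\pre}{\mathrm{pre}}
\newcommand{\sft}{\mathrm{SFT}}
\newcommand{\icl}{\mathrm{ICL}}
\newcommand{\ts}{\tilde\sigma}
\newcommand{\bs}{\bar\sigma}
\newcommand{\tX}{\tilde X}
\newcommand{\tY}{\tilde Y}
\newcommand{\calT}{\mathcal T}
\newcommand{\calA}{\mathcal A}
\newcommand{\calN}{\mathcal N}
\newcommand{\dT}{\,T(\mathrm dt)}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{LLM Personalization under Congestion:\\ An Elementary Proof of the Equilibrium Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
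\maketitle

\begin{abstract}
Users of a Large Language Model (LLM) can personalize it by Supervised Fine-Tuning (SFT) or by In-Context Learning (ICL), and both methods draw on shared compute. Zhang, Yang, and Bergemann show that the resulting game has an equilibrium and that its congestion level is unique. Their proof uses Aumann integrals, Koml\'os's theorem, the maximum theorem, and Kakutani's theorem. How much of this does the result need?

We give a one-page proof whose only tool beyond elementary analysis is dominated convergence. We locate the point where aggregate demand crosses the diagonal, take limits of best responses from the two sides, and mix the two limits with a probability common to all users. The proof needs neither convex errors nor a compact type space. Like the original, it uses continuity of the congestion function. That hypothesis is missing from the published statement, and we show that the statement is false without it. We also give short proofs of the accompanying theorems on estimation error, pricing, and the platform's menu.
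\end{abstract}

\section{Introduction}
A user who adapts an LLM to a task chooses a method and a number of examples. More compute buys a smaller error, but it also lengthens everyone else's wait. \citet{zyb}, henceforth ZYB, model this tension as a game with a continuum of users. Their central theorem, in their Section~4.1, says that an equilibrium exists and that all equilibria have the same congestion level. Their comparative statics concern this level, and the platform's profit is defined through it.

We consider three questions about the theorem.
\begin{itemize}
\item[Q1.] Can an equilibrium be constructed without a fixed-point theorem or set-valued analysis?
\item[Q2.] Which features of the model does existence depend on?
\item[Q3.] Do the accompanying results on errors and platform design have equally short proofs?
\end{itemize}
Two obstacles stand in the way of Q1. First, demand jumps when users switch algorithms, so the intermediate value theorem does not apply. Second, with infinitely many types, a bounded sequence of demand profiles need not have a pointwise convergent subsequence. ZYB meet the first obstacle by convexifying and integrating the best-response correspondence, and the second by applying Koml\'os's theorem.

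Our observation is that the inequality ZYB use for uniqueness also gives existence. It says that each user's demand falls as congestion rises. Along a monotone sequence of congestion levels, demand therefore converges for every type, and no subsequence has to be extracted. Two such limits are enough to fill the only jump that matters.

\medskip\noindent\textbf{Main Results.}
First, we prove the equilibrium theorem in full, with a formula for the congestion level and an explicit equilibrium policy (Theorem~\ref{thm:main}). The proof follows a single best response for each type and invokes no lemma of ZYB. That settles Q1.

Second, we weaken the hypotheses. Types may form any probability space, errors may be nonconvex, and the congestion function may be bounded. It has to be continuous at just one point. ZYB use its continuity in their proof without listing it as an assumption, and an example within their model has no equilibrium when it fails (Proposition~\ref{prop:jump}). That settles Q2.

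Third, the formula reduces ZYB's pricing and menu theorems to one comparison of least minimizers (Lemma~\ref{lem:compare} and Theorem~\ref{thm:platform}). Their error formulas reduce to one scalar identity (Theorem~\ref{thm:error}). That settles Q3.

\medskip\noindent\textbf{Related Literature.}
The closest work is ZYB, which contains the only earlier proof of the theorem that we know. The model and the three theorems below are theirs, apart from the refinements we point out. We also take from them the use of resource consumption as the choice variable, the monotonicity inequality \eqref{eq:mono}, and the view of both algorithms as affine estimators. We rederive each where it is needed.

General existence theorems for games with a continuum of players rest on fixed-point theorems for correspondences \citep{schmeidler,mascolell,rath}. Recently, \citet{dupont} treated heterogeneous congestion games with finitely many actions by the Schauder--Tychonoff theorem and a vanishing-noise limit. Another route minimizes a potential \citep{beckmann}; see \citet{cominetti} for its primal and dual forms. With infinitely many types and actions, that route needs a compactness argument for policies or a way to recover a policy from the dual solution. These methods handle several resources. Ours exploits the fact that there is only one.

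The devices we combine are classical. \citet{novshek} used decreasing best responses to prove existence of Cournot equilibrium without convex costs. Describing a fixed point as $\sup\{x:f(x)\ge x\}$, and comparing fixed points through this formula, follows \citet{tarski} and \citet{milgrom}. Randomizing at a jump to meet a constraint exactly is the existence step of the Neyman--Pearson lemma \citep[Theorem~3.2.1]{lehmann}. Our comparison lemma is an instance of the reasoning of \citet{topkis}, and \citet{acemoglu} develop comparative statics for large aggregative games in general. For mean-field games with a scalar interaction, \citet{light} applies the intermediate value theorem to a continuous response map. The response map here can be discontinuous.

\medskip\noindent\textbf{Roadmap.}
Section~\ref{sec:model} recalls the model and Section~\ref{sec:stat} states the error formulas. Section~\ref{sec:game} presents the main theorem, and Section~\ref{sec:platform} applies it to the platform. Proofs are in the appendices. The main proof, in Appendix~\ref{app:main}, relies only on the definitions in Sections~\ref{sec:users} and~\ref{sec:exist}.

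\section{Models of Personalization and Serving}\label{sec:model}
ZYB's model has a statistical layer, which determines the error of each algorithm, and a strategic layer, in which users weigh that error against the cost of compute.

\subsection{The Statistical Model}\label{sec:statmodel}
\noindent\textbf{Pretraining.}
The fixed design $X$ has rows $x_j^\top$ with $x_j\in\mathbb R^d$. The responses are $Y_j=x_j^\top\theta_j+\epsilon_j$, where $\theta_j\sim\calN(\mu_\theta,\Sigma_\theta)$ and $\epsilon_j\sim\calN(0,\sigma^2)$. Pretraining returns $\theta_\pre=(X^\top X)^\dagger X^\top Y$, where $\dagger$ is the pseudoinverse. We write $\Sigma_\pre$ for the covariance of $\theta_\pre$.

A user has a task $\theta^*\sim\calN(0,\Sigma^*)$ and data $\tY=\tX\theta^*+\tilde\epsilon$, with $\tX$ fixed, $\tilde\epsilon\sim\calN(0,\ts^2I)$, and $\ts>0$. All tasks and noise terms are independent.

\medskip\noindent\textbf{In-Context Learning.}
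With $K=\Sigma_\pre\tX^\top(\tX\Sigma_\pre\tX^\top+\ts^2I)^{-1}$, ICL returns
\[
\theta_\icl=\theta_\pre+K(\tY-\tX\theta_\pre),\qquad \Sigma_\icl=(I-K\tX)\Sigma_\pre .
\]

\noindent\textbf{Supervised Fine-Tuning.}
With $\lambda\ge0$ and $M=(\ts^{-2}\tX^\top\tX+\lambda\Sigma_\pre^\dagger)^\dagger$, SFT returns
\[
\theta_\sft=M(\ts^{-2}\tX^\top\tY+\lambda\Sigma_\pre^\dagger\theta_\pre),\qquad
\Sigma_\sft=M(\ts^{-2}\tX^\top\tX+\lambda^2\Sigma_\pre^\dagger)M .
\]
Algorithm $a$ draws its estimate from $\calN(\theta_a,\Sigma_a)$, so its error is $E_a=\mathbb E\|\theta_a-\theta^*\|^2+\operatorname{tr}\Sigma_a$.

\subsection{The Continuum of Users}\label{sec:users}
Types $t\in\calT$ have probability distribution $T$. An action $(a,N)$ consists of an algorithm $a\in\calA$ and a sample size $N\in[0,\infty)$. The menu is $\calA=\{\icl,\sft\}$ in the full game and $\calA=\{\icl\}$ in the ICL game. The \emph{usage} of the action is $R_aN$, where $R_a>0$, and its error is $E_a(t,N)$. At price $p>0$ and congestion level $R\ge0$, the action costs
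\[
E_a(t,N)+R_aN\big(p+h(R)\big).
\]
ZYB's \emph{regularity conditions} ask that $h:[0,\infty)\to[0,\infty)$ be strictly increasing and unbounded. A policy $\nu$ measurably assigns to each type a distribution $\nu_t$ over actions.

\begin{definition}[Equilibrium]
A policy $\nu$ and a level $R\in[0,\infty)$ form an equilibrium if the following hold.
\begin{itemize}
\item (Optimality) For $T$-almost every $t$, the distribution $\nu_t$ is concentrated on best responses, that is, on actions of least cost at $R$.
\item (Consistency) Average usage equals $R$, that is, $\int\mathbb E_{(a,N)\sim\nu_t}[R_aN]\dT=R$.
\end{itemize}
\end{definition}

ZYB take $\calT$ to be a compact set of vectors $t=(d,r,\bs,\ts,m,\pi,\tau)$ with nonnegative entries, $r\le d$, and $\ts,\pi>0$. For a fixed $\alpha\in(0,1]$, put $s=N^\alpha$ and $\zeta=\tau+m^2+2\bs^2/\pi$. Their game is defined by the errors
\begin{equation}\label{eq:errors}
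E_\icl(t,N)=\frac{r\ts^2(2\bs^4s+\ts^2\pi^2\zeta)}{(\bs^2s+\ts^2\pi)^2}+(d-r)\tau,\quad
E_\sft(t,N)=\frac{2r\ts^2\zeta}{s\zeta+2\ts^2}+\frac{2(d-r)\ts^2}{s}.
\end{equation}
At $s=0$ the last term is $+\infty$ if $r<d$ and $0$ if $r=d$. When $\bs>0$, setting $k=\ts^2\pi/\bs^2$ gives the equivalent form
\begin{equation}\label{eq:partial}
E_\icl(t,N)=\frac{2r\ts^2}{s+k}+\frac{rk^2(\tau+m^2)}{(s+k)^2}+(d-r)\tau .
\end{equation}

\section{Statistical Analysis of the Two Algorithms}\label{sec:stat}
Where do the errors \eqref{eq:errors} come from? They are the isotropic, optimally regularized case of the formulas in this section. The later sections take \eqref{eq:errors} as a definition and can be read independently.

\begin{assumption}[Alignment and Normalization]\label{ass:align}
The matrices $X^\top X$, $\tX^\top\tX$, and $\Sigma^*$ have a common orthonormal eigenbasis $v_1,\dots,v_d$, with eigenvalues $\pi_i$, $s_i$, and $\tau_i$. We have $\pi_i>0$ exactly when $i\le r$. The quantity $\sigma^2+x_j^\top\Sigma_\theta x_j$ has the same value $\bs^2>0$ for all $j$.
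\end{assumption}

\begin{theorem}[Errors of ICL and SFT]\label{thm:error}
Under Assumption~\ref{ass:align}, define for $i\le r$
\[
q_i=\frac{\bs^2}{\pi_i},\quad E_{\pre,i}=\tau_i+(v_i^\top\mu_\theta)^2+2q_i,\quad
\alpha_i=\frac{\ts^2\pi_i}{\bs^2s_i+\ts^2\pi_i},\quad
\beta_i=\frac{\bs^2s_i}{\bs^2s_i+\lambda\ts^2\pi_i}.
\]
Then, with all $s_i>0$ in the second formula,
\begin{align*}
E_\icl&=\sum_{i\le r}\Big[\alpha_i^2(E_{\pre,i}-q_i)+\frac{\ts^2\bs^4s_i}{(\bs^2s_i+\ts^2\pi_i)^2}+\alpha_iq_i\Big]+\sum_{i>r}\tau_i,\\
E_\sft&=\sum_{i\le r}\Big[(1-\beta_i)^2E_{\pre,i}+\frac{2\beta_i^2\ts^2}{s_i}\Big]+\sum_{i>r}\frac{2\ts^2}{s_i}.
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:error}. In each coordinate, both algorithms move the pretrained estimate toward the data, and their means differ only in the length of the step. ZYB's statement prints $1-\beta_i^2$ where we have $(1-\beta_i)^2$. This is a misprint, since the final display of their SFT calculation agrees with the formula above.

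\section{The Congestion Game of Users}\label{sec:game}
Which congestion level reproduces itself when users respond to it? Section~\ref{sec:exist} identifies that level and a policy supporting it. Section~\ref{sec:jump} explains why a continuity hypothesis is needed.

\subsection{Existence and Uniqueness of the Congestion Level}\label{sec:exist}
We use only the following properties of the errors.

\begin{assumption}[Error Regularity]\label{ass:err}
Each $E_a:\calT\times[0,\infty)\to[0,\infty]$ is jointly measurable and is continuous in $N$. The function $E_\icl$ is finite, and $\int E_\icl(t,0)\dT<\infty$.
\end{assumption}

ZYB's game satisfies this assumption. Measurability and continuity are visible in \eqref{eq:errors}, and $E_\icl(t,0)=r\zeta+(d-r)\tau$ is bounded on their compact type space.

The least error and the least cost attainable with usage $x\ge0$ are
\[
g_t(x)=\min_{a\in\calA}E_a(t,x/R_a),\qquad c_t(x,R)=g_t(x)+\big(p+h(R)\big)x .
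\]
Let $\xi(t,R)$ be the \emph{least} minimizer of $c_t(\cdot,R)$, and set
\begin{equation}\label{eq:Rstar}
D(R)=\int\xi(t,R)\dT,\qquad R^*=\sup\{R\ge0: D(R)\ge R\}.
\end{equation}

\begin{theorem}[Main Theorem]\label{thm:main}
Let Assumption~\ref{ass:err} hold, and let $h$ be nonnegative and strictly increasing. Then $R^*$ is well defined and finite, and every equilibrium has congestion level $R^*$. If $h$ is continuous, or merely continuous at $R^*$, then an equilibrium exists.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Users demand too much below $R^*$ and too little above it. Approaching $R^*$ from each side gives two profiles of best responses at $R^*$, one with average usage at least $R^*$ and one with average usage at most $R^*$. A suitable mixture has average usage exactly $R^*$. Table~\ref{tab:compare} sets this argument beside the original.

\begin{table}[ht]
\centering\small
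\begin{tabular}{p{3.3cm}p{6.2cm}p{5.3cm}}
\toprule
Task & ZYB, Appendix D.1 & Appendix~\ref{app:main}\\
\midrule
Bound demand & Strict convexity of the errors and compactness of $\calT$ & Compare with zero usage\\
Aggregate demand & Aumann integral of a convexified correspondence & Integral of one function\\
Pass to limits & Koml\'os's theorem (twice) and the maximum theorem & Monotone sequences and dominated convergence\\
Find the level & Kakutani's theorem & The supremum \eqref{eq:Rstar}\\
Build the policy & A selection, then mixing weights for each type & One weight for all types\\
\bottomrule
\end{tabular}
\caption{The two existence proofs, task by task.}\label{tab:compare}
\end{table}

\subsection{The Role of Continuity}\label{sec:jump}
ZYB's regularity conditions do not mention continuity of $h$. Step~3 of their existence proof uses continuity of the cost in $R$, which is the same requirement. The omission cannot be repaired by a different proof.

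\begin{proposition}[Nonexistence at a Jump]\label{prop:jump}
Take the errors \eqref{eq:errors} with a single type whose parameters are all positive. There are a price $p>0$ and a nonnegative, strictly increasing, unbounded $h$ for which no equilibrium exists.
\end{proposition}

The example is in Appendix~\ref{app:jump}. Mixing can fill a jump in demand because users are indifferent between its two ends. A jump in waiting time creates no such indifference. Theorem~\ref{thm:main} thus gives uniqueness under ZYB's stated conditions, and existence under less than their proof assumes.

\begin{tcolorbox}
\textbf{Finding 1:} The downward slope of individual demand accounts for both existence and uniqueness. One mixing probability, shared by all types, is enough to support the equilibrium level.
\end{tcolorbox}

\section{The Game Between the Platform and Users}\label{sec:platform}
How does congestion respond to the platform's choices? Write $R^*(p)$ and $R^*_\icl(p)$ for the level \eqref{eq:Rstar} in the full game and the ICL game. The platform earns $p-1$ per unit of usage. A change of price and a change of menu are both covered by the next lemma.

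\begin{lemma}[Comparison]\label{lem:compare}
Consider two games as in Theorem~\ref{thm:main}, with the same type distribution and with costs $c_t$ and $\hat c_t$. If $\hat c_t(x,R)-c_t(x,R)$ is nondecreasing in $x$ for all $t$ and $R$, then $\hat R^*\le R^*$.
\end{lemma}

For the menu comparison we keep ZYB's condition on relative resource consumption.

\begin{assumption}[Resource Gap]\label{ass:gap}
For every type, $(R_\sft/R_\icl)^\alpha\ge r\beta(t)/(d-r)$, where $\beta(t)=1+\pi(\tau+m^2)/\bs^2$. In particular, $r<d$ and $\bs>0$.
\end{assumption}

\begin{theorem}[Price and Menu Effects]\label{thm:platform}
In the setting of Theorem~\ref{thm:main}, the level $R^*(p)$ is nonincreasing in $p$. If the errors are \eqref{eq:errors} and Assumption~\ref{ass:gap} holds, then $R^*(p)\ge R^*_\icl(p)$ for every $p>0$, and
\[
\sup_{p>0}\,(p-1)R^*(p)\ \ge\ \sup_{p>0}\,(p-1)R^*_\icl(p).
\]
\end{theorem}

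Both proofs are in Appendix~\ref{app:platform}. Neither requires solving for, or bounding, an optimal sample size.

\begin{tcolorbox}
\textbf{Finding 2:} Under the resource gap, withdrawing SFT acts like a price increase. Each adds a cost that grows with usage, and so each weakly lowers congestion.
\end{tcolorbox}

\section{Discussion and Conclusion}
The equilibrium theorem needs little from the statistics of personalization. It holds because users interact through one number and demand less as that number rises. The proof applies unchanged to any finite menu containing ICL, with ties broken in a fixed order. Since $D(R)-R$ is strictly decreasing, $R^*$ can also be found by bisection.

The argument does depend on there being one congestion level. With several resources or competing platforms, best responses need not be ordered, and the general methods cited in the introduction are the natural tools. We have not revisited ZYB's closed-form analysis of one and two types, or their result that an optimal price exists.

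\appendix

\section{Proof for Section~\ref{sec:stat}}\label{app:error}
\begin{proof}[Proof of Theorem~\ref{thm:error}]
Work in the basis $v_1,\dots,v_d$, and put $q_i=0$ for $i>r$. The vector $Y$ has mean $X\mu_\theta$ and covariance $\bs^2I$, so $\Sigma_\pre=\diag(q_i)$. The error $e=\theta_\pre-\theta^*$ satisfies $\mathbb Ee_i^2=E_{\pre,i}-q_i$ for $i\le r$ and $\mathbb Ee_i^2=\tau_i$ for $i>r$.

Both algorithms have the form
\[
\theta_a=\theta_\pre+W\tX^\top(\tY-\tX\theta_\pre),\qquad W=\diag(w_i).
\]
For SFT, $W=\ts^{-2}M$, because $M$ is a true inverse when all $s_i>0$. For ICL, the identity $B(CB+\ts^2I)^{-1}=(BC+\ts^2I)^{-1}B$, with $B=\Sigma_\pre\tX^\top$ and $C=\tX$, gives $w_i=q_i/(q_is_i+\ts^2)$.

Hence $(\theta_a-\theta^*)_i=(1-w_is_i)e_i+w_i(\tX^\top\tilde\epsilon)_i$. The variable $(\tX^\top\tilde\epsilon)_i$ is centered, has variance $\ts^2s_i$, and is independent of $e_i$. Therefore
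\[
E_a=\sum_{i=1}^d\Big[(1-w_is_i)^2\,\mathbb Ee_i^2+\ts^2w_i^2s_i+(\Sigma_a)_{ii}\Big].
\]
The definitions in Section~\ref{sec:statmodel} give the following values.
\[
\begin{array}{lccc}
\toprule
 & w_i & 1-w_is_i & (\Sigma_a)_{ii}\\
\midrule
\icl,\ i\le r & \bs^2/(\bs^2s_i+\ts^2\pi_i) & \alpha_i & \alpha_iq_i\\
\icl,\ i>r & 0 & 1 & 0\\
\sft,\ i\le r & \beta_i/s_i & 1-\beta_i & (1-\beta_i)^2q_i+\beta_i^2\ts^2/s_i\\
\sft,\ i>r & 1/s_i & 0 & \ts^2/s_i\\
\bottomrule
\end{array}
\]
Substituting them yields both formulas.
\end{proof}

\section{Proofs for Section~\ref{sec:game}}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\noindent\textbf{Step 1: Best responses.}
Let $A(t,x)$ be the action $(a,x/R_a)$ that attains $g_t(x)$, with ties going to ICL. The map $A$ is measurable. Every action with usage $x$ costs at least $c_t(x,R)$, with equality for $A(t,x)$. So the usage of any best response minimizes $c_t(\cdot,R)$, and $A(t,x)$ is a best response whenever $x$ is a minimizer.

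The function $c_t(\cdot,R)$ is finite and continuous, and $c_t(x,R)\ge px>c_t(0,R)$ for $x>g_t(0)/p$. Thus $\xi(t,R)$ exists and is at most $g_t(0)/p$, an integrable bound that does not depend on $R$. It is measurable in $t$ because, for $y\ge0$,
\[
\xi(t,R)\le y\iff \inf_{x\in\mathbb Q\cap[0,y]}c_t(x,R)=\inf_{x\in\mathbb Q\cap[0,\infty)}c_t(x,R).
\]
Hence $D$ is well defined, nonnegative, and bounded, and $0\le R^*<\infty$.

Suppose $x$ minimizes $c_t(\cdot,R)$ and $x'$ minimizes $c_t(\cdot,R')$. Adding $c_t(x,R)\le c_t(x',R)$ to $c_t(x',R')\le c_t(x,R')$ gives $(h(R')-h(R))(x'-x)\le0$. Therefore
\begin{equation}\label{eq:mono}
R<R'\quad\Longrightarrow\quad x\ge x'.
\end{equation}

\medskip\noindent\textbf{Step 2: Uniqueness.}
An equilibrium level $R$ is an average of usages that are optimal at $R$. Averaging \eqref{eq:mono} gives $D(R')\ge R>R'$ for $0\le R'<R$, and $D(R')\le R<R'$ for $R'>R$. By \eqref{eq:Rstar}, $R=R^*$.

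\medskip\noindent\textbf{Step 3: Existence.}
By \eqref{eq:Rstar}, there is a nondecreasing, possibly constant, sequence $\ell_n\to R^*$ with $D(\ell_n)\ge\ell_n$, and $u_n=R^*+1/n$ satisfies $D(u_n)<u_n$. By \eqref{eq:mono}, the bounded sequences $\xi(t,\ell_n)$ and $\xi(t,u_n)$ are monotone. They therefore have limits $x^+(t)$ and $x^-(t)$, which are measurable in $t$.

Fix $y\ge0$ and let $n\to\infty$ in $c_t(\xi(t,\ell_n),\ell_n)\le c_t(y,\ell_n)$. Since $g_t$ is continuous and $h$ is continuous at $R^*$, we get $c_t(x^+(t),R^*)\le c_t(y,R^*)$. So $x^+(t)$ minimizes $c_t(\cdot,R^*)$, and the same argument applies to $x^-(t)$. By dominated convergence,
\[
\int x^-(t)\dT=\lim_nD(u_n)\ \le\ R^*\ \le\ \lim_nD(\ell_n)=\int x^+(t)\dT .
\]
Choose $\gamma\in[0,1]$ with $\gamma\int x^+\,\mathrm dT+(1-\gamma)\int x^-\,\mathrm dT=R^*$. Let type $t$ play $A(t,x^+(t))$ with probability $\gamma$ and $A(t,x^-(t))$ otherwise. This policy is measurable, uses only best responses at $R^*$, and has average usage $R^*$. It is an equilibrium.\qed

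\subsection{Proof of Proposition~\ref{prop:jump}}\label{app:jump}
Drop the index $t$. By \eqref{eq:errors} and \eqref{eq:partial}, both errors are positive and strictly decreasing in $N$, so $g$ is positive and strictly decreasing. Put
\[
p=\frac{g(1)-g(2)}{4},\qquad h(R)=pR+g(0)\,\mathbf 1\{R\ge1\}.
\]
This $h$ is nonnegative, strictly increasing, and unbounded.

If $R<1$, then $c(2,R)<g(2)+4p=g(1)\le c(x,R)$ for all $x\le1$. Every best response then has usage above $1$, and hence above $R$. If $R\ge1$, then $c(x,R)>g(0)=c(0,R)$ for all $x\ge1$. Every best response then has usage below $1$, and hence below $R$. Consistency fails in both cases.\qed

\section{Proofs for Section~\ref{sec:platform}}\label{app:platform}
\subsection{Proof of Lemma~\ref{lem:compare}}
Fix $t$ and $R$, and let $x>\xi(t,R)$. Both $c_t$ and $\hat c_t-c_t$ are at least as large at $x$ as at $\xi(t,R)$, and hence so is $\hat c_t$. Thus $x$ is not the least minimizer of $\hat c_t(\cdot,R)$. It follows that $\hat\xi\le\xi$ and $\hat D\le D$, and \eqref{eq:Rstar} gives $\hat R^*\le R^*$.\qed

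\subsection{Proof of Theorem~\ref{thm:platform}}
\noindent\textbf{Step 1: Price.}
Raising the price from $p$ to $\hat p$ adds $(\hat p-p)x$ to $c_t(x,R)$, so Lemma~\ref{lem:compare} applies.

\medskip\noindent\textbf{Step 2: Menu.}
Withdrawing SFT adds $\max\{\Gamma(x),0\}$ to $c_t(x,R)$, where
\[
\Gamma(x)=E_\icl(t,x/R_\icl)-E_\sft(t,x/R_\sft),\qquad \Gamma(0)=-\infty .
\]
Put $s=(x/R_\icl)^\alpha$ and $\rho=(R_\sft/R_\icl)^\alpha$, so that $(x/R_\sft)^\alpha=s/\rho$. The first term of $E_\sft$ in \eqref{eq:errors} is nonincreasing. Together with \eqref{eq:partial}, this gives, for $s>0$,
\[
\frac{\mathrm d\Gamma}{\mathrm ds}\ \ge\ \frac{2(d-r)\ts^2\rho}{s^2}-\frac{2r\ts^2}{(s+k)^2}-\frac{2rk^2(\tau+m^2)}{(s+k)^3}
\ \ge\ \frac{2\ts^2}{s^2}\big[(d-r)\rho-r\beta(t)\big]\ \ge\ 0 .
\]
The second inequality uses $(s+k)^2\ge s^2$, $(s+k)^3\ge ks^2$, and $k(\tau+m^2)=\ts^2(\beta(t)-1)$. The third is Assumption~\ref{ass:gap}. So $\max\{\Gamma,0\}$ is nondecreasing, and Lemma~\ref{lem:compare} gives $R^*_\icl(p)\le R^*(p)$.

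\medskip\noindent\textbf{Step 3: Profit.}
In both games, profit is nonpositive for $p<1$ and zero at $p=1$. Both suprema may therefore be taken over $p\ge1$, where Step~2 compares the profits price by price.\qed

\end{document}
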